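# Exact Criteria for Local Structure Recovery of Chain Graphs with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

This paper determines which edges, directions, and complex arrows at a set of target variables of a chain graph can be recovered from the conditional independences of a marginal distribution. The targets are only assumed not to be adjacent to unobserved variables. The criteria are necessary and sufficient, and they can be checked in polynomial time once separating sets have been found.

## 1. Introduction

Chain graphs (CGs) express symmetric and asymmetric dependences in one model and include undirected graphs and directed acyclic graphs (DAGs) [1, 2]. When all variables are observed, a CG can be learned up to Markov equivalence globally [3], by decomposition [4], or through Markov blankets [5]. Zhao, Luo, and Xi [6] considered a partition $A,B,C$ of the variables in which $B$ is unobserved and $A\perp\!\!\!\perp B\mid C$. They proved that the margin on $A\cup C$ determines the adjacencies at $A$, the complexes with at most one vertex outside $A$, and the arrows of complexes with both parents in $A$. These conditions are only sufficient. Moreover, the assumption requires all parents of every chain component containing a child of $A$ to be observed.

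Without prior knowledge, margins of CGs are represented by anterial graphs [7], whose equivalence classes were characterized and identified by Meek and Sadeghi [8]. For DAGs with latent variables, there are complete global and local procedures for learning ancestral graphs [9, 10] and criteria for interpreting their directed edges [11, 12]. These results do not settle the problem of [6]. An edge of an anterial graph need not be an edge of the underlying CG, and a direction can be forced in the CG without being invariant among equivalent anterial graphs (see Example 1). Prior knowledge is a further difficulty: with latent variables, complete identification under general background knowledge is NP-hard [13].

In this paper, we assume only that no vertex of $A$ is adjacent to an unobserved vertex, and we allow the stronger assumption of [6] on any subset of $A$. We prove necessary and sufficient conditions for an edge at $A$ to be genuine (Theorem 9), for each of its three orientations to be possible (Theorem 10), and for it to be necessarily a complex arrow (Theorem 11). Under the assumption of [6], we also describe the whole set of local structures consistent with the margin (Theorem 6). The conditions are sharp: whenever a feature is not certified, we construct a CG without it that has the same marginal independences and satisfies the same assumptions.

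The terminology is fixed in Section 2, and the results are proved in Section 3. Section 4 comments on their scope.

## 2. Notation and Definitions

We use the Lauritzen–Wermuth–Frydenberg interpretation of CGs and the terminology of [1, 3]. A path is *descending* if each step is a line or a forward arrow. For a CG $H$, the set $\mathrm{An}_H(X)$ consists of $X$ and all vertices with a descending path to $X$. A *complex* is an induced subgraph $u\to w_1-\cdots-w_k\leftarrow v$, and its two arrows are *complex arrows*.

The moral graph $H^m(X)$ is obtained from the subgraph on $\mathrm{An}_H(X)$ by joining any two parents of a chain component and dropping directions. Then $S$ c-separates $X$ from $Y$ if and only if it separates them in $H^m(X\cup Y\cup S)$ [14].

Let $G$ be the true CG on the disjoint union $A\cup B\cup C$, and assume that the distribution is faithful to $G$. Put $O=A\cup C$ and $n=|O|$. Vertices outside $O$ are *hidden*. For a given set $A_0\subseteq A$, we assume that $G$ satisfies two conditions.

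- **(C1)** No vertex of $A$ is adjacent to a hidden vertex.
- **(C2)** No vertex of $A_0$ is a parent of a chain component that has a hidden parent.

For $A_0=A$, they amount to $A\perp\!\!\!\perp B\mid C$. For $A_0=\emptyset$, only (C1) remains. A *representation* is a CG on a finite superset of $O$ with the same c-separations within $O$ as $G$. It is *admissible* if it satisfies (C1) and (C2). A feature is *valid* if all admissible graphs have it. Since every CG has a faithful distribution [14], no other feature follows from the assumptions and the marginal independences.

Write $x\sim y$, and call the distinct vertices $x,y\in O$ *inseparable*, if no subset of $O$ separates them. Let $K$ be the graph of this relation. A *link over* $X$ in $H$ is a path of $H^m(X)$ whose inner vertices are hidden. Links can be concatenated at hidden vertices and then shortened to paths.

For $x,y\in O$, write $x\preceq_H y$ if $x\in\mathrm{An}_H(y)$. A set is *closed* for a preorder if it contains everything below its members. For a $\preceq_H$-closed $W\subseteq O$, let $U_H(W)$ be the graph on $W$ joining the pairs linked over $W$. The moral graph criterion gives two facts.

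- **(F1)** If $S$ separates $X$ from $Y$ in $U_H(W)$, it c-separates them in $H$. The converse holds when $W$ is the closure of $X\cup Y\cup S$. For a representation, $U_H(W)$ thus joins the pairs that are dependent given the rest of $W$, and we write it as $U(W)$.
- **(F2)** In a representation, $x\sim y$ if and only if $x$ and $y$ are linked over $\{x,y\}$. In particular, successive observed vertices of a descending path are inseparable.

A *$K$-preorder* is a preorder $\preceq$ on $O$ generated by its restriction to the edges of $K$. By (F2), every representation gives one. Its equivalence classes are called *blocks* and are connected in $K$. Inseparable incomparable vertices are *spouses*, as are the blocks containing them. For a block $\sigma$, put
$$\partial\sigma=\{z: z\sim y\text{ for some }y\in\sigma,\ \sigma\not\preceq z\},\qquad \partial^+\sigma=\partial\sigma\cup\{y\in\sigma: y\text{ has a spouse}\}.$$
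A *spouse sequence* is a nonempty sequence of blocks $\rho_1,\dots,\rho_k$ in which consecutive blocks are spouses. It is a *bridge* from $t$ to $t'$ if $t\in\partial\rho_1$ and $t'\in\partial\rho_k$. For closed $W$, the graph $U_\preceq(W)$ joins distinct $t,t'\in W$ if $t\sim t'$ or $W$ contains a bridge between them.

Next we extract a preorder from the margin. For each separable pair $u,v$, choose a separating set $S\subseteq O$. Enlarge $X=\{u\}$ and $Y=\{v\}$ within $O$, keeping $X\perp\!\!\!\perp Y\mid S$, until no vertex can be added. Put $W_{uv}=X\cup Y\cup S$. Let $\le$ be generated by the pairs $(x,y)$ such that $x\sim y$ and every $W_{uv}$ containing $y$ contains $x$. This is a variant of the induced arrowheads of [8].

The blocks of $\le$ are called *classes*. We write $x<y$ if $x\le y$ and $y\not\le x$. Let $\downarrow X$ be the $\le$-closure of $X$, and let $Q$ be the set of vertices having a $\le$-spouse.

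For a class $\tau$, let $Z=Z_\tau$ be its boundary $\partial\tau$ for $\le$. Let $\Gamma=\Gamma_\tau$ be the subgraph of $K$ on $\tau\cup Z$ with $Z$ made complete. When a class is fixed, completeness and the set $N(X)$ of vertices outside $X$ joined to $X$ refer to $\Gamma$. For $u\in\tau$, let $\pi(u)$ consist of the vertices that occur as the first member of $N(u)$ on some path of $\Gamma$ from $Z$ to $u$. The definition gives the following fact.

- **(F3)** A set $M\subseteq N(u)$ meets every path from $Z$ to $u$ if and only if $\pi(u)\subseteq M$.

A *layering* of $\tau$ is an ordered partition into connected *layers* $\sigma_1,\dots,\sigma_m$ such that every set
$$\partial\sigma_i=N(\sigma_i)\cap(Z\cup\sigma_1\cup\dots\cup\sigma_{i-1})$$
is complete. It is *proper* if every $\partial^+\sigma_i=\partial\sigma_i\cup(\sigma_i\cap Q)$ is complete. Layerings are related to the splitting of chain components in [15]; properness accounts for the hidden variables. If a layer meets $Q$, its complete boundary contains a vertex incomparable with $\tau$. Hence:

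- **(F4)** If a layer $\sigma$ meets $Q$, then $\partial\sigma\subseteq Z\cup Q$.

Let $\mathcal S$ be a choice of one proper layering for each class. Define a CG $R_{\mathcal S}$ by treating each pair $x\sim y$ as follows:

- draw $x-y$ if they lie in one layer;
- draw $x\to y$ if $x<y$, or if $x$ lies in an earlier layer of the same class;
- add a new hidden vertex $h$ with $x\leftarrow h\to y$ if they are $\le$-spouses.

The preorder $\preceq_{\mathcal S}$ of this CG is a $K$-preorder contained in $\le$. Its blocks are the layers and its spouse pairs are those of $\le$, so the two uses of $\partial$ and $\partial^+$ agree.

*Example 1.* Let $G$ have the arrows
$$p\to x\to y\to a,\qquad x\to a,\qquad x\leftarrow b_1\to s\leftarrow b_2\to y.$$
Take $A=\{p,a\}$, $A_0=\{a\}$, and $C=\{x,y,s\}$. Conditions (C1) and (C2) hold, but $A\perp\!\!\!\perp B\mid C$ fails. The separable pairs $ps,py,pa,as$ have separating sets $\emptyset,\{x\},\{x\},\{x,y\}$. These give $W_{ps}=\{p,s\}$, $W_{py}=W_{pa}=O\setminus\{s\}$, and $W_{as}=O$. The classes are $\{p\}$, $\{s\}$, and $\tau=\{x,y,a\}$. We have $Q=\{x,y,s\}$, $Z_\tau=\pi(x)=\{p,s\}$, $\pi(y)=\{s,x\}$, and $\pi(a)=\{x,y\}$.

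## 3. Local Structure Recovery after Marginalization

We first show that the graphs $R_{\mathcal S}$ account for all possible orientations. Then we treat edges, directions, and complexes in turn. Lemmas 2, 4, and 5 express marginalization and equivalence in terms of bridges. They are close to results of [7, 8], and we prove them in the form needed here.

In a representation, let $\hat\sigma$ denote the chain component containing a block $\sigma$. Call $y\in\sigma$ *exposed* if there is a path $p\to v_1-\cdots-v_j=y$, with $j\ge1$, on which every vertex except $y$ is hidden.

**Lemma 2.** *Let $H$ be a representation, with blocks taken for $\preceq_H$.*

(i) *Let $\rho_1,\dots,\rho_k$ be a spouse sequence and $t\in\partial\rho_k$. Then $t$ is a parent of $\hat\rho_1$ or is linked over $\{t\}\cup\bigcup_i\rho_i$ to a hidden parent of $\hat\rho_1$. Hence it is so linked to every other parent of $\hat\rho_1$.*

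(ii) *A vertex with a spouse is exposed. An exposed vertex $y\in\sigma$ is inseparable from all vertices of $\partial\sigma$ and all other exposed vertices of $\sigma$. If $H$ is admissible, then also $y\in C$ and $\partial\sigma\cap A_0=\emptyset$.*

(iii) *$U(W)=U_{\preceq_H}(W)$ for every closed $W$.*

*Proof.* Let $y\in\sigma$ and $z\in\partial\sigma$ be inseparable. The component $\hat\sigma$ has no child in $\mathrm{An}_H(\{y,z\})$, so all edges of $H^m(\{y,z\})$ meeting $\hat\sigma$ are edges of $H$. A link from $y$ to $z$ therefore follows lines and then leaves $\hat\sigma$ along an arrow from a parent. This parent is $z$ or is hidden, and it is hidden if $y,z$ are spouses. Thus a link between spouses contains a hidden parent of each of their components.

The parents of a component are pairwise joined in the moral graph, so concatenation gives (i). Together with (F2), it also gives the first two assertions of (ii). For the third, $y$ is adjacent to a hidden vertex, and every vertex of $\partial\sigma$ is linked to one. Conditions (C1) and (C2) exclude the former for $A$ and the latter for $A_0$.

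For (iii), a bridge gives a link by (i). Conversely, consider a link between $t,t'\in W$. If it is a single edge of $H$, then $t\sim t'$. If it is a single added edge, then $t,t'$ are parents of a component $\gamma\subseteq\mathrm{An}_H(W)$. The block $\gamma\cap O$ is then a bridge if it is nonempty. Otherwise, use the block of the first observed vertex on a descending path from $\gamma$ to $W$.

Now let the link have edges $e_0,\dots,e_m$, each with a hidden end. From a hidden end of $e_i$, descend towards $W$. If $e_i$ is an added edge, pass through the common child component; if it is an arrow out of that end, begin along it. Let $o_i\in W$ be the first observed vertex reached. Then $e_i$ lies in $H^m(\{o_i\})$, where $o_i$ is linked to that end.

Any two distinct terms of $t,o_0,\dots,o_m,t'$ are consequently linked over the set consisting of them and the terms between them. Repeatedly delete an inner term that is $\preceq_H$ one of the two current terms next to it. Every deleted term remains below one of the two surviving terms enclosing it. At the end, consecutive terms are inseparable by (F2). So either $t\sim t'$ or the blocks of the inner terms form a bridge. ∎

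**Lemma 3.** *Let $R=R_{\mathcal S}$, and let $W$ be closed for $\preceq_{\mathcal S}$.*

(i) *If $t\in W$ is linked over $W$ to a hidden parent of a layer $\rho_0\subseteq W$, then $t\in\partial^+\rho_k$ for some spouse sequence $\rho_0,\dots,\rho_k$ in $W$.*

(ii) *$U_R(W)=U_{\preceq_{\mathcal S}}(W)$.*

*Proof.* In $R^m(W)$, two hidden vertices are joined exactly when they are parents of one layer in $W$. An observed vertex joined to a hidden $h$ lies in $\partial^+\rho$ for a layer $\rho\subseteq W$ with parent $h$. The two children of $h$ are spouses. Reading along the link and omitting repeated layers gives (i).

For (ii), inseparable pairs and bridges give links by construction. Conversely, a link between $t$ and $t'$ is an edge of $R$, or gives as above a spouse sequence with $t\in\partial^+\rho_0$ and $t'\in\partial^+\rho_k$. Take a shortest such sequence. If $k\ge1$ and $t\in\rho_0$, completeness of $\partial^+\rho_0$ gives $t\in\partial\rho_1$, a contradiction. The same applies to $t'$, so the sequence is a bridge. If $k=0$, it is a bridge or completeness gives $t\sim t'$. ∎

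Call a $K$-preorder *tight* if it is contained in $\le$ and any distinct $t,t'$ connected by one of its bridges within $\downarrow\{t,t'\}$ are inseparable.

**Lemma 4.** *Let $\preceq$ be tight.*

(i) *If $\sigma$ is a $\preceq$-minimal block of a class $\tau$, then $Z_\tau\subseteq\partial\sigma$. Hence minimal blocks of spouse classes are spouses.*

(ii) *$U_\preceq(W)=U_\le(W)$ for every $\le$-closed $W$.*

(iii) *If $W$ is $\preceq$-closed, then $U_\preceq(W)$ and $U_\preceq(\downarrow W)$ have the same separations among subsets of $W$.*

*Proof.* (i) For $z\in Z_\tau$, take a shortest $K$-path $x_0,\dots,x_m=z$ from $\sigma$ with inner vertices in $\tau$. Suppose $m\ge2$. Then $x_1\not\preceq x_0$ and $x_{m-1}\not\preceq x_m$. Let $j\ge1$ be least with $x_j\not\preceq x_{j+1}$, and let $i\le j$ be greatest with $x_i\not\preceq x_{i-1}$. The vertices $x_i,\dots,x_j$ lie in one block. This block is a bridge from $x_{i-1}\in\tau$ to $x_{j+1}$, so tightness gives a chord. Hence $m=1$. Applying this to two spouse classes in turn gives the second assertion.

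For the other parts, we need an observation about a bridge $\rho_1,\dots,\rho_k$ from $t$ to $t'$. A stretch $\rho_i,\dots,\rho_j$ has *flanks* $v,v'$, where $v=t$ if $i=1$, and otherwise $v$ is any vertex of $\rho_{i-1}\cap\partial\rho_i$. The flank $v'$ is defined symmetrically.

(∗) *If $t,t'$ are separable, a shortest bridge between them in a given set has no stretch contained in $\downarrow\{v,v'\}$.*

Otherwise take a longest such stretch. If $i>1$, then $v\not\le v'$, since else $\rho_{i-1}$ could be included. Similarly, $v'\not\le v$ if $j<k$. Thus $v\ne v'$, and tightness gives $v\sim v'$. Deleting the stretch leaves a shorter bridge or shows that $t\sim t'$. This proves (∗).

(ii) By (∗) for single blocks, the classes along a shortest $\preceq$-bridge between separable vertices form a $\le$-bridge. Conversely, by (i), minimal blocks of the classes of a $\le$-bridge form a $\preceq$-bridge.

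(iii) The first graph is a subgraph of the second, which gives one direction. For the other, suppose $W\ne\ \downarrow W$. There are $w\notin W$ and $x\in W$ with $w\sim x$ and $w\le x$. Choose such a pair with $w$ minimal for $\preceq$, and let $\sigma$ be the block of $w$. Then $x\in\partial\sigma$, and by tightness $x$ is inseparable from all other vertices of $\partial\sigma$. By minimality, every $z\in\partial\sigma$ with $z\preceq w$ lies in $W$. So $W'=W\cup\sigma$ is closed.

We claim that $t,t'\in W$ joined in $U_\preceq(W')$ are joined in $U_\preceq(W)$. We may assume that they are separable and that a shortest bridge in $W'$ contains $\sigma$, necessarily once. Take the longest stretch that contains $\sigma$ and lies in $\downarrow\{x\}$. By (∗), its flanks satisfy $x\not\le v$ and $x\not\le v'$. Tightness, applied to the two parts of the stretch ending at $\sigma$, gives $v\sim x\sim v'$. A flank in a neighbouring block is not $\le x$, so it is a spouse of $x$. Replacing the stretch by the block of $x$ gives a bridge in $W$, as claimed.

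If $t\in W$ is joined in $U_\preceq(W')$ to a vertex of $\sigma$, then $t$ lies in the boundary of the first block of a spouse sequence ending in $\sigma$. Indeed, a block of $W$ whose boundary meets $\sigma$ is a spouse of $\sigma$, since $W$ is closed. Two such sequences concatenate to a bridge, so any two such vertices $t$ are joined in $U_\preceq(W')$.

Deleting the vertices of $\sigma$ from a path of $U_\preceq(W')$ with ends in $W$ therefore leaves a path of $U_\preceq(W)$. Repeat the argument until $\downarrow W$ is reached. ∎

**Lemma 5.** *Let $H$ be a representation.*

(i) *The preorder $\preceq_H$ is contained in $\le$, and distinct $u,v\in O$ linked over $\downarrow\{u,v\}$ are inseparable.*

(ii) *Both $\preceq_H$ and $\le$ are tight, and $U(W)=U_\le(W)$ for every $\le$-closed $W$.*

(iii) *$X\perp\!\!\!\perp Y\mid S$ if and only if $S$ separates $X$ from $Y$ in $U(\downarrow(X\cup Y\cup S))$.*

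*Proof.* Write $W_{uv}=X\cup Y\cup S$ as in its definition. An observed vertex of $\mathrm{An}_H(W_{uv})\setminus W_{uv}$ could not be connected to both $X$ and $Y$ in $H^m(W_{uv})-S$, so it could be added to one of them. Hence $W_{uv}$ is $\preceq_H$-closed, and $\preceq_H$ is contained in $\le$. Also $\downarrow\{u,v\}\subseteq W_{uv}$, and a link avoids $S$. This proves (i).

By (i) and Lemma 2(iii), $\preceq_H$ is tight. Lemma 4(ii) gives $U(W)=U_\le(W)$, and then (i) shows that $\le$ is tight. Part (iii) follows from (F1) and Lemmas 2(iii) and 4(iii). ∎

The *local structure* of a CG is the set of its lines and arrows with at least one end in $A$.

**Theorem 6.**

(i) *Every $R_{\mathcal S}$ is admissible.*

(ii) *Every admissible $H$ can be extended, by adding arrows within $C$, to an admissible graph whose preorder is $\preceq_{\mathcal S}$ for some $\mathcal S$. In particular, proper layerings exist, and every line or arrow of $H$ within $O$ belongs to that $R_{\mathcal S}$.*

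(iii) *If $a\in A_0$ and $a\sim c$, then $a,c$ are adjacent in every admissible graph. Hence, for $A_0=A$, the local structures of admissible graphs are exactly those of the graphs $R_{\mathcal S}$.*

*Proof.* (i) We show that $\preceq_{\mathcal S}$ is tight. Suppose that $t,t'$ are separable and that $\rho_1,\dots,\rho_k$ is a shortest bridge between them in $\downarrow\{t,t'\}$. If $t$ lay in the class of $\rho_1$, completeness of $\partial\rho_1$ would give $t\sim t'$ for $k=1$, and $t\in\partial\rho_2$ for $k>1$. Both are impossible, and the same holds for $t'$. So the classes of the $\rho_i$ form a $\le$-bridge, contradicting Lemma 5(ii). By (F1) and Lemmas 3–5, $R_{\mathcal S}$ is a representation.

Vertices of $Q$ have spouses for $\preceq_G$, so $Q\subseteq C$ by Lemma 2(ii). This gives (C1). Suppose that $a\in A_0$ is a parent of a layer containing some $q\in Q$. Then $a\sim q$ by properness and $a<q$ by (F4). So, for $\preceq_G$, the vertex $a$ lies in the boundary of the block of the exposed vertex $q$. This contradicts Lemma 2(ii), and (C2) follows.

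(ii) The idea is that of the loyal equivalent graphs of [16]. Suppose that $x\le y$ and that $x,y$ are spouses for $\preceq_H$. Both lie in $C$. Adding $x\to y$ gives a CG $H'$ that satisfies (C1) and (C2) and has no new separations.

A $\le$-closed $W$ has $\mathrm{An}_{H'}(W)=\mathrm{An}_H(W)$. Its moral graph changes only if $y\in W$, and then only by edges from $x$ to $y$ and to parents of the component of $y$. By (F2) and Lemma 2(i), these pairs were already linked. Thus $U_{H'}(W)=U(W)$, and by Lemma 5(iii) no separation within $O$ is lost.

Repeat this step until all spouses are $\le$-spouses. List the blocks of each class in an order extending the resulting preorder. Tightness shows that this is a layering, and Lemma 2(ii) shows that it is proper. The resulting preorder agrees with $\preceq_{\mathcal S}$ on the edges of $K$, so the two are equal.

(iii) By (C1) and (C2), a link from $a$ to $c$ over $\{a,c\}$ is a single edge. It is an edge of the CG, since a common child component of $a$ and $c$ cannot lie in $\mathrm{An}(\{a,c\})$. The last assertion follows from (i) and (ii). ∎

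To obtain criteria for individual edges, we need two lemmas on the layerings of a fixed class $\tau$.

**Lemma 7.**

(i) *In a layering, a chordless path starting in $Z$ never moves from a layer to an earlier layer or to $Z$. Hence $\partial\sigma$ meets every path from $Z$ to a layer $\sigma$.*

(ii) *Let $\rho$ be a component of $\tau\setminus Q$, and let $\sigma$ be the first layer of a proper layering that meets $\rho$. Then $N(\rho)\subseteq\partial^+\sigma$. Hence $N(\rho)$ is complete, and no other layer meets both $\rho$ and $N(\rho)$.*

(iii) *A layering can be made proper by subdividing only the layers with incomplete $\partial^+\sigma$.*

(iv) *If $M$ is complete and $D$ is a component of $\Gamma-M$ disjoint from $Z$, then some layering ends with $D$.*

*Proof.* (i) At its first backward step, the path would leave a layer $\sigma$ for $\partial\sigma$, having entered it from $\partial\sigma$. This gives a chord.

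(ii) For $x\in N(\rho)$, take a shortest path from $x$ through $\rho$ to $\sigma\cap\rho$. If $x\notin Z$, then $x\in Q$, and we prefix a spouse of $x$. This spouse lies in $Z$ and is joined to no vertex of $\rho$. By (i), the part of the path in $\rho$ lies in $\sigma$, and $x\in\partial^+\sigma$.

(iii) The subgraph of $\Gamma$ on $Z\cup(\tau\cap Q)$ is chordal. Indeed, list $Z$ first and then follow a proper layering; the earlier vertices joined to any vertex form a complete set. By maximum cardinality search [17], a chordal graph has such a listing that starts with any prescribed complete set.

Let $\partial^+\sigma$ be incomplete. By (F4), it lies in this chordal subgraph. Take such a listing of $\partial^+\sigma$ starting with $\partial\sigma$. Replace $\sigma$ by the single vertices of $\sigma\cap Q$ in that order, followed by the components of $\sigma\setminus Q$. The boundary of each of these components lies in $Z\cup Q$, and hence in one of the complete sets $N(\rho)$ of (ii).

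(iv) Delete $D$ from a layering, split each remaining layer into its components, and append $D$. ∎

Let $u\in\tau\setminus M$, where $M\cup\{u\}$ is complete and $\pi(u)\subseteq M$. An *appendage* of $(u,M)$ is a set $\rho$ in $\Gamma-(M\cup\{u\})$ with $u\in N(\rho)$ that is of one of two kinds:

- a single vertex joined to all of $M$;
- a component of $\Gamma-(M\cup\{u\})$ disjoint from $Q$.

**Lemma 8.** *If $\rho$ is empty or an appendage of $(u,M)$, then some proper layering has the layer $\sigma=\{u\}\cup\rho$ with $\partial\sigma=M$.*

*Proof.* The component $D$ of $u$ in $\Gamma-M$ contains $\rho$ and misses $Z$ by (F3). In a layering ending with $D$, replace $D$ by $\sigma$ followed by the components of $D\setminus\sigma$. Their boundaries and $\partial^+\sigma$ lie in a complete set, namely $M\cup\sigma$ for the first kind of appendage and $M\cup\{u\}$ otherwise. Apply Lemma 7(iii). ∎

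We now decide which edges are genuine. Fix $a\in A$ and put $M_x=\pi(x)\cup\{a\}$. Call $x\in C$ *open* if $a\sim x$, $a\le x$, and $M_x$ is disjoint from $A_0$ and complete in the graph $\Gamma$ of the class of $x$.

For an open $q<c$, let $\Delta$ consist of the classes lying on spouse sequences of classes that start at a class containing a spouse of $q$ and have all their terms $<c$. Put
$$T(q,c)=\{q\}\cup M_q\cup\bigcup_{\tau\in\Delta}Z_\tau .$$
Condition (E2) below adapts the notion of an invisible edge in [11].

**Theorem 9.**

(i) *Two observed vertices are adjacent in some admissible graph if and only if they are inseparable and $\le$-comparable.*

(ii) *Any two vertices of $C$ are nonadjacent in some admissible graph.*

(iii) *Let $a\in A$, $c\in O$, and $a\sim c$. Then $a,c$ are nonadjacent in some admissible graph if and only if $c$ is open and one of the following holds:*

- **(E1)** *$(c,M_c)$ has an appendage $\rho$ with $a\in N(\rho)$;*
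- **(E2)** *for some open $q<c$, every vertex of $T(q,c)$ is inseparable from $c$.*

*Proof.* Part (i) follows from Theorem 6. For (ii), replace $x-y$ by $x-h-y$, or $x\to y$ by $x\to h-y$, with a new hidden $h$. This preserves (C1), (C2), the preorder on $O$, and all linked observed pairs.

For necessity in (iii), let $H$ be admissible with $a,c$ nonadjacent. By Theorem 6(ii), assume that its preorder is $\preceq_{\mathcal S}$. Take a link $a,b,\dots,c$ over $\{a,c\}$. By (C1), its first edge is not in $H$. So $a,b$ are parents of a component $\hat\sigma$, which must lie in $\mathrm{An}_H(c)$. Hence $a\in\partial\sigma'$, where $\sigma'$ is the layer of $c$.

Read from $c$, the link leaves $\hat\sigma'$ along an arrow of $H$, as in Lemma 2. The tail of this arrow is not $a$, so $c$ is exposed and $b$ is hidden. The vertex $a$ has a child $w\ne c$ in $\hat\sigma$, and $w$ is observed. Going from $b$ to $w$ through $\hat\sigma$, let $q$ be the first observed vertex. It is an exposed vertex of the layer $\sigma=\hat\sigma\cap O$.

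By Lemmas 2(ii) and 7(i) and (F3), we have $M_q\subseteq\partial\sigma$ and $M_c\subseteq\partial\sigma'$, and both $q$ and $c$ are open. Concatenating links at $b$ and using Lemmas 2(i) and 5(i), we obtain:

(∗∗) *Let $t\ne c$. If $t=q$, or if $t\in\partial\rho_k$ for a spouse sequence $\sigma=\rho_0,\dots,\rho_k$ in $\downarrow\{c\}$, then $t\sim c$.*

There are three cases.

*Case 1: $q<c$.* Replace the classes in the definition of $\Delta$ by minimal blocks. By Lemma 4(i), statement (∗∗) applies to all of $T(q,c)$, which does not contain $c$. So (E2) holds.

*Case 2: $q,c$ lie in one class and $\sigma\ne\sigma'$.* By (∗∗), $\partial\sigma\cup\{q\}\subseteq N(c)$. A path from $Z$ to $c$ contains $q$ or extends to $q$, so it meets $\partial\sigma$. By (F3), $M_c\subseteq\partial\sigma\subseteq N(q)$. Thus $\{q\}$ satisfies (E1).

*Case 3: $\sigma=\sigma'$.* By properness and Lemma 2(ii), any vertex of $\partial^+\sigma$ outside $M_c\cup\{c\}$ gives an appendage satisfying (E1). So assume $\partial^+\sigma\subseteq M_c\cup\{c\}$. Let $\rho$ be the component of $w$ in $\Gamma-(M_c\cup\{c\})$. Then $a,c\in N(\rho)$, and it remains to show that $\rho$ misses $Q$.

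A spouse of a vertex of $\rho$ would lie in $Z$, and hence in $M_c\subseteq N(c)$ by (F3). This is impossible if $c\notin Q$. If $c\in Q$, let $\rho_0$ be the component of $w$ in $\tau\setminus Q$. Since $\sigma$ is connected and $\sigma\cap Q=\{c\}$, we have $c\in N(\rho_0)$. Lemma 7(ii) gives $N(\rho_0)\subseteq M_c\cup\{c\}$, so $\rho\subseteq\rho_0$.

For sufficiency, suppose first that (E1) holds. By Lemma 8, choose $R=R_{\mathcal S}$ with the layer $\sigma=\{c\}\cup\rho$ and $\partial\sigma=M_c$. Delete $a\to c$ and add a new hidden $h$ with $h\to c$. As $a$ still has a child in $\rho$, the preorder on $O$ is unchanged. Conditions (C1) and (C2) hold because $c$ is open. By (F1), it suffices to compare linked pairs over closed sets containing $c$.

The only moral edge that can be lost is $ac$, and the link $a,h,c$ replaces it. A link passing through $h$ between two parents of $\sigma$ can skip $h$. Consider a link starting with $c,h,p$. If $p$ is observed, then $p\in M_c$ and $p\sim c$. If $p$ is hidden, then $M_c\subseteq N(c)$ contains a spouse of a vertex of $\sigma$. In that case $c$ has a hidden parent in $R$, which can replace $h$. So the new graph is admissible.

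Now suppose that (E2) holds. By Lemma 8, choose $R=R_{\mathcal S}$ with layers $\{q\}$ and $\{c\}$ having boundaries $M_q$ and $M_c$. It contains $a\to q\to c$. Add a new hidden $h$ with $q\leftarrow h\to c$. Conditions (C1) and (C2) hold because $q,c$ are open.

Let $F_x$ consist of $x$ and its parents in $R$. For $x\in\{q,c\}$, this set is complete in every moral graph containing $x$. So a new linked pair over a closed $W$ can arise only from a link $t,\dots,z,h,z',\dots,t'$ with $c\in W$, $z\in F_q$, and $z'\in F_c$. We show that $t$ lies in the boundary of the last layer of a spouse sequence in $W$ starting at $\{c\}$. By Lemma 2(i), $t$ is then equal or linked to $z'$ in $R$, and the pair is not new.

This is clear for $t=q$. Otherwise, directly if $t=z$ and by Lemma 3(i) if not, we have $t\in\partial^+\rho_k$ for a spouse sequence $\{q\}=\rho_0,\dots,\rho_k$ in $W$. Take $k$ minimal. If $k\ge1$, then $t$ lies outside the class of $\rho_k$, since else properness gives $t\in\partial\rho_{k-1}$.

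Let $j$ be greatest with $\rho_0,\dots,\rho_j<c$. Put $v=t$ if $j=k$, and otherwise choose $v\in\rho_{j+1}\cap\partial\rho_j$. Then $v\in T(q,c)$, so $v\sim c$. Also $c\not\le v$, because no vertex of $\partial\rho_j$ is strictly above $\rho_j$. If $j=k$, we get $t\in\partial\{c\}$. Otherwise $v,c$ are spouses, and $\{c\},\rho_{j+1},\dots,\rho_k$ is the required sequence.

Finally, delete $a\to c$. The preorder is unchanged, and only moral edges from $a$ to $F_c$ can be lost. Since $a$ and $h$ are parents of $q$, each lost edge is replaced by a link through $h$. The resulting graph is admissible. ∎

No vertex of $A$ is open, and no vertex at all is open when $a\in A_0$. Thus Theorem 9 contains Theorems 2 and 3 of [6]. It shows that the first needs only (C1), and it identifies exactly when the conclusion of the second survives under (C1).

*Example 1 (continued).* For the target $p$, the vertex $x$ is open with $M_x=\{p,s\}$. Neither $y$ nor $a$ is joined to $p$, and no vertex of $C$ is strictly below $x$. Hence the edge between $p$ and $x$ is valid, although the assumption of [6] fails.

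In contrast, suppose the margin has the independences of the cycle $a-c-d-e-a$, with $A=\{a\}$ and $A_0=\emptyset$. The appendage $\{d,e\}$ satisfies (E1). The CG $a\to e-d-c\leftarrow h$ has the same marginal independences and no edge $ac$, although this edge lies in no triangle of $K$.

We turn to directions. Since $A\cap Q=\emptyset$, an inseparable pair meeting $A$ is $\le$-comparable.

**Theorem 10.** *Let $u\sim w$, with at least one of them in $A$. If $u<w$, the only edge between them that occurs in admissible graphs is $u\to w$. If they lie in one class $\tau$, the following statements hold.*

(i) *The arrow $u\to w$ occurs in some admissible graph if and only if some complete $M$ with $u\in M$ and $w\notin M$ meets every path from $Z$ to $w$. It suffices to try $M=\pi(u)\cup\{u\}$ and the complete minimal separators of $\Gamma$.*

(ii) *Suppose $w\in A$, and let $\rho$ be its component in $\tau\setminus Q$. The line $u-w$ occurs in some admissible graph if and only if $u\notin Q$ or $\pi(u)\cup N(\rho)$ is complete.*

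*Proof.* By Theorem 6, only the graphs $R_{\mathcal S}$ need be considered. This proves the first assertion.

(i) If $u\to w$ occurs, take for $M$ the boundary of the layer of $w$ and use Lemma 7(i). Conversely, by Lemma 7(iv) and (iii), place the component of $w$ in $\Gamma-M$ last and make the layering proper.

Suppose that some $M$ works. Since $M\subseteq N(u)\cup\{u\}$, we have $w\notin\pi(u)$. If $\pi(u)$ is complete, then $\pi(u)\cup\{u\}$ works by (F3). Otherwise there is $z\in Z\setminus N(u)$, and $M$ contains a minimal set $M'$ separating $z$ from $w$. As $Z$ is complete, $M'$ meets every path from $Z$ to $w$. If $u\notin M'$, it also meets every path from $Z$ to $u$, and (F3) would make $\pi(u)$ complete. So $u\in M'$, and $M'$ works.

(ii) If $u\notin Q$, then $u\in\rho$, and Lemma 7 gives a proper layering ending with $\rho$. Let $u\in Q$, so that $u\in N(\rho)$. If $u,w$ lie in one layer $\sigma$, then $N(\rho)\subseteq\partial^+\sigma$ by Lemma 7(ii). Also $\partial\sigma\subseteq N(u)$, so $\pi(u)\subseteq\partial\sigma$ by Lemma 7(i) and (F3). Hence the union is complete.

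Conversely, put $M=(\pi(u)\cup N(\rho))\setminus\{u\}$. Since $N(\rho)\subseteq N(u)\cup\{u\}$, the set $\pi(u)$ misses $\rho$. So $\rho$ is an appendage of $(u,M)$, and Lemma 8 applies. ∎

*Example 1 (continued).* For the edge between $x$ and $a$, we have $\rho=\{a\}$. The set $\pi(x)\cup N(\rho)=\{p,s,x,y\}$ is not complete, which excludes $x-a$. The path $p,x$ excludes $a\to x$. Hence $x\to a$ is valid, although it is not a complex arrow. This conclusion also holds for $A=A_0=\{a\}$, where the assumption of [6] is satisfied.

The arrow cannot be read from the invariant arrowheads of anterial graphs. The anterial graph with $p\to x$, $x\leftrightarrow s\leftrightarrow y$, and three lines on $\{x,y,a\}$ has the same independences.

**Theorem 11.** *Fix any $\mathcal S$. An arrow $u\to w$ with an end in $A$ is a complex arrow of every admissible graph if and only if it is a complex arrow of $R_{\mathcal S}$ and the adjacency of $u,w$ is valid. Every complex arrow of $G$ with its tail in $A_0$ has this property.*

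*Proof.* Necessity follows from Theorem 6(i). For sufficiency, note that $u\to w$ is a complex arrow whenever there is a route $w-\cdots-x\leftarrow p$, with $p\ne u$, on which only $w$ is adjacent to $u$. Indeed, a shortest such route gives a complex. Let $H$ be admissible, and let $u\to w_1-\cdots-w_k\leftarrow v$ be a complex of $R_{\mathcal S}$ with $w_1=w$.

If $v$ is hidden, then $w_k\in Q$, and properness forces $k=1$. Hence $u\in A$, and $u<w$ by (F4). In $H$, the edge is therefore $u\to w$. The path that makes $w$ exposed is the required route.

If $v$ is observed, then $u,v\in Z$, since otherwise they would be inseparable and comparable. So $u\to w$ is in $H$. By Theorem 9(i), $u$ is adjacent in $H$ to none of $w_2,\dots,w_k,v$. The paths $u,w_1,\dots,w_k$ and $v,w_k,\dots,w_1$ are chordless in $\Gamma$. By Lemma 7(i) and Theorem 6(ii), all $w_i$ lie in one chain component of $H$.

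Follow the links given by (F2) from $w_1$ through $w_2,\dots,w_k$ towards $v$, stopping on first leaving this component. As in Lemma 2, this is a route of lines followed by an arrow from a parent. If $u\in A$, it is adjacent to no hidden vertex of the route. If $w_1\in A$, the first link is a single edge. Adjacency of $u$ to a hidden vertex of the route would then give $u\sim w_i$ for some $i\ge2$, which is false. This proves sufficiency.

Finally, let $a\to w-\cdots\leftarrow v$ be a complex of $G$ with $a\in A_0$. By (C2), $v$ is observed. Take the $\mathcal S$ that Theorem 6(ii) assigns to $G$. By (F2), the observed vertices of the complex form a route of the same shape in $R_{\mathcal S}$. By Theorem 6(iii), only $w$ on this route is adjacent to $a$, and that adjacency is valid. The first assertion now applies. ∎

For $A_0=A$, a complex arrow is thus recovered as soon as its own tail lies in $A$, whereas Theorem 5 of [6] requires both parents there.

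The results give the following procedure.

1. Find $K$ and one separating set for each separable pair, for example by the algorithm of [8].
2. Compute each $W_{uv}$ in one pass through $O$. A rejected vertex cannot be added later, so at most $n^3$ further independence tests are needed in total.
3. Compute $\le$, $Q$, and the sets $\pi(u)$. Obtain one $\mathcal S$ by applying Lemma 7(iii) to the one-layer layering of each class.
4. Apply Theorems 9–11.

The complete minimal separators of a graph can be listed in polynomial time [18]. Everything else in steps 3 and 4 consists of polynomially many graph searches and completeness checks. Hence steps 2–4 take time polynomial in $n$, whatever the number of hidden variables.

## 4. Discussion

We have determined, for each pair of observed vertices meeting $A$, exactly which of its four states (no edge, a line, or either arrow) are consistent with the margin. The criteria of Theorem 10 do not involve $A_0$. For a fixed observed set, knowing that it contains the whole Markov blanket of $A$, and not only the vertices adjacent to $A$, therefore excludes no further orientation. It only certifies the edges that Theorem 9(iii) leaves in doubt. This matters for study design, since a Markov blanket in a CG can be arbitrarily larger than the adjacency set.

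The results have several limits. Completeness refers to conditional independences, with no bound on the number of hidden variables and no selection. Parametric assumptions or a known size of $B$ may identify more. The search for separating sets in step 1 can take exponential time. Finally, for $A_0\ne A$, Theorem 9 treats one edge at a time, and we do not characterize the sets of edges that can be absent simultaneously.
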